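# Optimal Angle-Free Projection for Privacy Preserving Gossip Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In gossip learning without forgetting, agents must project a shared update onto the intersection of privately held tangent spaces. Bayram, Belabbas and Başar proved that averaged local projections converge geometrically, at a rate that can be arbitrarily slow. We determine the optimal rate for models with $d$ parameters and $m$ constraints when $d\ge146m^2$. We give a protocol that uses $2k$ network sums of model-sized vectors and has error at most $(37m^2/d)^{k/2}/\sqrt{k!}$ with high probability, whatever the angles between the tangent spaces. We then prove a lower bound with the same exponent for all finite-precision protocols, even on well-conditioned instances. In particular, if $d=m^{2+\alpha}$, $m$ is large and $2\sigma/\alpha$ is not an integer, accuracy $m^{-\sigma}$ takes exactly $2\lceil2\sigma/\alpha\rceil$ sums.

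## 1. Introduction

A model that learns private samples one after another must keep fitting the earlier ones. Bayram, Belabbas and Başar [1] approach this by projecting each update onto the intersection of the tangent spaces of the protected agents. They alternate local projections with private push-sum averaging [2], and their main theorem states that this iteration converges geometrically. Its rate is determined by the Friedrichs angle [3] and tends to one when two constraints become nearly parallel. Accelerated decentralized methods reduce this dependence to the square root of a condition number, which is optimal among first-order linear-span methods [4]. Finite-time private solvers avoid it, but aggregate a $d\times d$ matrix [5].

We exploit the fact that the model has many more parameters than constraints. Each agent privately randomizes its constraints, so that the intersection becomes the kernel of a sum of local matrices. We precondition this sum with a growing Gaussian sketch. Sketch preconditioning is established: Coakley, Rokhlin and Tygert [6] use it for orthogonal projections, and LSRN [7] attains a geometric rate independent of conditioning. Na, Dereziński and Mahoney [8] obtain superlinear convergence by averaging sketches. Our protocol adapts these ideas to agents that may disclose only sums.

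Most of the paper is devoted to showing that the resulting rate is optimal. The lower bounds of [9, 10] concern total communication. Arjevani and Shamir [11] bound the number of rounds under a span assumption, and treat unrestricted protocols for one round. We know of no earlier bound on the convergence rate of unrestricted protocols whose messages are long enough to carry a preconditioner. Our proof follows the pointer chasing pattern of Nisan and Wigderson [12], with an alternating chain as in [11]. Its use of robustly independent vectors is related to [13].

The contributions are the following.

- We replace the geometric rate of [1] by an explicit superlinear rate that does not depend on the data (Theorem 1). It tolerates inexact gossip and rounding (Proposition 1).
- We prove that no protocol has a better exponent, for even or odd numbers of sums (Theorem 2).
- We determine the optimal number of sums exactly at polynomial accuracy, and up to a constant factor over a range of higher accuracies (Corollary 1).
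- We show that the iterates depend on the private data only through the intersection (Proposition 2).

## 2. Preliminaries

**Projection problem.** There are $a\ge2$ protected agents. Agent $r$ knows a subspace $V_r\subseteq\mathbb R^d$ of codimension at most $n_o$. In [1], $V_r$ is the discretized tangent space $T_uU^r$, $n_o$ is the output dimension, and $d=pT$. Put $m=an_o$ and assume $m\le d$.

Let $Q_r$ be the orthogonal projection onto $V_r^\perp$, and let $P$ be the orthogonal projection onto $V=\bigcap_rV_r$. Every agent knows an update $\xi$ and must output an approximation of $P\xi$. Define
$$H=\sum_rQ_r,\qquad\text{so that }V=\ker H.$$
We assume $H\ne0$ and write $\lambda$ for its smallest nonzero eigenvalue.

With exact averaging, the method of [1] iterates $\tilde T=I-H/a$. Hence
$$\|\tilde T^t-P\|=(1-\lambda/a)^t.\tag{1}$$
The number $\lambda$ can be arbitrarily small. If the spaces $V_r^\perp$ are linearly independent, then $\operatorname{tr}H=\operatorname{rank}H$, so $\lambda\le1$.

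**Communication model.** In one *sum*, each agent contributes a vector and all agents receive the total. This is one call of the averaging routine of [1]. In a *$b$-bit sum*, the entries are integers modulo $2^b$.

Contributions and outputs may be arbitrary measurable functions of the agent's subspace, $\xi$, earlier sums, and private and public randomness. Lower bounds require finite precision, since one real number can encode a whole subspace.

**Gaussian matrices.** Logarithms are natural. We use two standard facts about matrices with independent $N(0,1)$ entries.

- **(G1)** [14] For a $p\times q$ matrix with $p\ge q$, all singular values lie within $\sqrt q+x$ of $\sqrt p$ with probability at least $1-2e^{-x^2/2}$.
- **(G2)** [15] For a $p\times p$ matrix, $\Pr(\sigma_{\min}\le x)\le x\sqrt p$. Deleting columns gives the same bound for $p\times q$ matrices with $q\le p$.

## 3. Main Results

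Algorithm 1 replaces the middle loop of [1]. Its parameter $s$ is the number of sketch columns added per iteration.

> **Algorithm 1: Sketched Gossip Projection**
>
> 1. Each agent $r$ draws a private standard Gaussian $\Gamma_r\in\mathbb R^{m\times d}$ and sets $A_r=\Gamma_rQ_r$. Write $A=\sum_rA_r$; this matrix is never formed.
> 2. Set $\beta^0=\xi$.
> 3. For $j=1,\dots,k$:
>    - Draw a public standard Gaussian $S_j\in\mathbb R^{d\times s}$.
>    - *First sum.* Add the pairs $(A_r\beta^{j-1},A_rS_j)$ to obtain $(A\beta^{j-1},AS_j)$.
>    - Locally compute $\Omega_j=\frac1{js}\sum_{i\le j}(AS_i)(AS_i)^\top$ and $\nu_j=\Omega_j^\dagger A\beta^{j-1}$.
>    - *Second sum.* Add the vectors $A_r^\top\nu_j$ and set $\beta^j=\beta^{j-1}-A^\top\nu_j$.
> 4. Return $\beta^k$.

The two sums have lengths $m(s+1)$ and $d$. We write $\mathcal T_k$ for the random linear map $\xi\mapsto\beta^k$.

### 3.1 Angle-Free Convergence

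**Theorem 1.** *Let $s\ge144m$. For any subspaces $V_1,\dots,V_a$, with probability at least $1-2ke^{-m/2}$,*
$$\|\mathcal T_k-P\|\le\frac{(36m/s)^{k/2}}{\sqrt{k!}}.$$
*Moreover, $\mathcal T_k\to P$ superlinearly almost surely. If $d\ge146m^2$ and $s=\lfloor d/m\rfloor-1$, every sum has length at most $d$, and with the same probability*
$$\|\mathcal T_k-P\|\le\frac{(37m^2/d)^{k/2}}{\sqrt{k!}}.\tag{2}$$

**Remark 1.** The algorithm may use any integer larger than $m$ in its place, to lower the failure probability. When $d<146m^2$, take $s=144m$, send $AS_1$ in pieces, and use $\Omega_1$ throughout. The same proof gives error $2^{-k}$ after $2k+O(1+m^2/d)$ sums of length $d$. Thus an angle-free rate is available in every dimension.

The next result covers a finite number of gossip rounds, as well as rounding.

**Proposition 1.** *Let $s\ge144m$, $\gamma\in(0,1)$ and $\lambda\ge\lambda_0$, where $\lambda_0\in(0,1]$. Set*
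$$N=\gamma^{-1}\big(m^{3/2}+k\sqrt{ds}+\sqrt{m/\lambda_0}\big),\qquad\varphi(z)=\frac z{\max\{z,\,1/(2N^2)\}^2}.$$
*Replace $\Omega_j^\dagger$ by $\varphi(\Omega_j)$ in Algorithm 1. Suppose each agent receives each sum with its own error, of Euclidean norm at most $\tau\le1/(55k^2N^7)$. Then, with probability at least $1-\gamma-2ke^{-m/2}$, the bound of Theorem 1 holds and, for every unit $\xi$, all outputs are within $55k^2N^7\tau$ of $\mathcal T_k\xi$.*

*In particular, $b$-bit sums with $b=O(\log(dsk/(\lambda_0\gamma\varepsilon)))$ add at most $\varepsilon$ to the error.*

Private push-sum converges geometrically [1, §3.2.1]. So $O(\log(N/\varepsilon))$ gossip rounds per sum suffice, with a constant that depends on the graph and the push-sum parameters. The angles enter only through this logarithm. Theorem 1 and Proposition 1 are proved in Section 4.

### 3.2 Optimality of the Rate

We prove the lower bound in a more permissive model. Split the agents into two groups, Alice and Bob, each containing at least $a/3$ agents. Each group pools its data for free.

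In one *exchange*, the groups simultaneously send each other arbitrary bit strings of prescribed lengths. A $b$-bit sum of length $d$ can be simulated by one exchange of $2db$ bits, in which each group sends its partial sum.

**Theorem 2.** *Let $c=10^{-9}$, $k=\lfloor t/2\rfloor$ and $K=k+1$. Suppose*
$$m\ge600K^2,\qquad m^2\le B\le\frac{c\,md}{K^4}.$$
*For every randomized protocol with $t$ exchanges and at most $B$ bits in total, there is an instance with $\|\xi\|=1$ on which Alice's output $\hat\beta$ satisfies*
$$\|\hat\beta-P\xi\|\ge\frac1{12}\left(\frac{c\,m^2}{K^4B}\right)^{k/2}\tag{3}$$
*with probability at least $3/4$. On this instance, the nonzero eigenvalues of $H$ lie in $[2/5,8/5]$.*

For $t$ sums of length $d$ we have $B=2tdb$. Bounds (2) and (3) then show that the optimal error is
$$(m^2/d)^{\lfloor t/2\rfloor/2},$$
up to a factor polynomial in $t$ and $b$ per iteration. An upper limit on $B$ is necessary, because summing the $md$ entries of $A$ determines $P$.

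**Remark 2.** Theorem 2 also covers protocols that interleave gossip with local computation. Suppose the groups are joined by a path of $\ell$ edges whose inner nodes hold no data. What one group emits up to round $i\ell$ depends only on what the other emitted up to round $(i-1)\ell$. Its output after $M$ rounds depends only on the other's emissions up to round $M-\ell+1\le\ell\lfloor M/\ell\rfloor$. So (3) holds with $t=\lfloor M/\ell\rfloor$, where $B$ counts the bits emitted into the path.

To count sums, fix $b=\lceil C_0\log(d/\varepsilon)\rceil$ for a sufficiently large absolute constant $C_0$. Call a protocol *$\varepsilon$-accurate* if, for every unit $\xi$ and every instance with $\lambda\ge\varepsilon/d$, all outputs are within $\varepsilon$ of $P\xi$ with probability at least $1/2$. Let $t^*(\varepsilon)$ be the least number of $b$-bit sums of length $d$ used by such a protocol.

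**Corollary 1.**

*(a) Fix $\alpha,\sigma>0$ with $2\sigma/\alpha\notin\mathbb Z$. If $d=\lceil m^{2+\alpha}\rceil$ and $m$ is sufficiently large, then*
$$t^*(m^{-\sigma})=2\lceil2\sigma/\alpha\rceil.$$

*(b) Let $L=\log(1/\varepsilon)$. There is an absolute constant $c_1>0$ such that, if $d\ge146m^2$ and $\log d\le L\le c_1m^{1/6}$, then*
$$t^*(\varepsilon)=\Theta\!\left(\frac L{\log(Ld/m^2)}\right).$$

Theorem 2 and Corollary 1 are proved in Section 4.

### 3.3 Privacy Guarantees for the Protected Agents

The averages disclosed in [1] are functions of $H$ and $\xi$. Those of Algorithm 1 can be simulated from the same information.

**Proposition 2.** *Run Algorithm 1 with exact sums and $s\ge m$.*

*(a) Almost surely, the iterates are determined by $V$, $\xi$ and the public sketches.*

*(b) For any coalition $J$, the joint law of $(A_r)_{r\in J}$, the sketches and all sums depends on the other agents only through $\sum_{r\notin J}Q_r$.*

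**Proof.** Part (a) follows from identity (4) below. For (b), every sum is a function of $A$, $\xi$ and the sketches. The matrix $\sum_{r\notin J}A_r$ is independent of the sketches and of the coalition's matrices. Its rows are independent with law $N(0,\sum_{r\notin J}Q_r)$. ∎

Proposition 2 bounds what the sums disclose; it is not a differential privacy guarantee. Hiding individual contributions remains the task of the summation routine, such as push-sum [2] or modular masking [5].

## 4. Proofs

**Proof of Theorem 1.** Write $H=W\Theta W^\top$, where the $\rho\le m$ columns of $W$ are an orthonormal basis of $V^\perp$ and $\Theta\succeq\lambda I$. The rows of $A$ are independent with law $N(0,H)$. Thus
$$A=CW^\top,\qquad C=\Gamma\Theta^{1/2},$$
where $\Gamma$ is an $m\times\rho$ standard Gaussian matrix. Almost surely $C$ has full column rank.

Let $Z_j=(js)^{-1/2}[S_1,\dots,S_j]^\top W$. Its entries are independent $N(0,1/(js))$, and $\Omega_j=CZ_j^\top Z_jC^\top$. Therefore
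$$\Omega_j^\dagger=(C^\dagger)^\top(Z_j^\top Z_j)^{-1}C^\dagger.$$
Since $C^\dagger C=I$, iteration $j$ applies the operator
$$I-A^\top\Omega_j^\dagger A=P+W\big(I-(Z_j^\top Z_j)^{-1}\big)W^\top.\tag{4}$$
The right side does not depend on $C$ or on the choice of the basis $W$.

Put $\theta_j=2\sqrt{m/(js)}\le1/6$. By (G1), with probability at least $1-2ke^{-m/2}$, the singular values of $Z_j$ lie in $[1-\theta_j,1+\theta_j]$ for all $j\le k$. On this event,
$$\|I-(Z_j^\top Z_j)^{-1}\|\le(1-\theta_j)^{-2}-1\le3\theta_j.$$
Multiplying the operators (4) gives $\|\mathcal T_k-P\|\le\prod_{j\le k}3\theta_j$, which is the stated bound.

By the strong law of large numbers, $Z_j^\top Z_j\to I$ almost surely. The contraction factors therefore tend to zero. Finally, if $d\ge146m^2$, then $\lfloor d/m\rfloor-1\ge\frac{144}{146}\frac dm\ge144m$, which gives (2). ∎

**Proof of Proposition 1.** We have $\mathbb E\sum_r\|A_r\|\le m^{3/2}$ and $\mathbb E\sum_j\|S_j\|\le k\sqrt{ds}$. By Markov's inequality and (G2), with probability at least $1-\gamma$,
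$$\sum_r\|A_r\|\le N,\qquad\max_j\|S_j\|\le N,\qquad\sigma_{\min}(C)\ge1/N.$$
Work on this event and on the event in the preceding proof. The nonzero eigenvalues of $\Omega_j$ exceed $1/(2N^2)$, so $\varphi(\Omega_j)=\Omega_j^\dagger$. The operators (4) have norm at most one.

On $[0,\infty)$, the function $\varphi$ is bounded by $2N^2$ and is $4N^4$-Lipschitz. It has the same Lipschitz constant on positive semidefinite matrices in Frobenius norm, as one sees by expanding in the two eigenbases.

Each agent knows $CZ_j^\top$, whose norm is at most $7N/6$, up to Frobenius error $\tau$. Its estimate $\tilde\Omega_j$ therefore satisfies
$$\|\tilde\Omega_j-\Omega_j\|_F\le4N\tau,\qquad\|\varphi(\tilde\Omega_j)-\Omega_j^\dagger\|\le16N^5\tau.$$

We show by induction that every agent's error after $j$ iterations is at most $55jkN^7\tau$. Fix an agent and let $x$ be its iterate before iteration $j$. By induction, $\|x\|\le2$.

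All agents subtract the same total, up to reception errors, so their iterates differ by at most $2k\tau$. Any agent's received version $y$ of $Ax$ thus obeys
$$\|y-Ax\|\le3kN\tau,\qquad\|y\|\le3N.$$
Its multiplier $\varphi(\tilde\Omega_j)y$ differs from $\Omega_j^\dagger Ax$ by at most
$$48N^6\tau+6kN^3\tau\le54kN^6\tau.$$
The fixed agent therefore receives $A^\top\Omega_j^\dagger Ax$ up to error $55kN^7\tau$. Since (4) is nonexpansive, the induction is complete.

All contributed entries are bounded by $6N^4$. Rounding them to multiples of $\tau/(a\sqrt{d(s+1)})$ perturbs each sum by at most $\tau$. Take $\tau=\varepsilon/(55k^2N^7)$ and a modulus large enough to prevent wraparound. This gives the stated word length. ∎

The proof of Theorem 2 rests on the next lemma. It says that a vector which avoids small subspaces still avoids them after multiplication by a partly known Gaussian matrix.

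**Lemma 1.** *Let $\delta\in(0,1/2)$, with $\delta p$ a positive even integer and $r=\delta q$ a positive integer. Let $G$ be a random $p\times q$ matrix whose law has relative entropy $\Delta<\infty$ with respect to independent $N(0,1/p)$ entries.*

*Let $(v,F)$ be independent of $G$, where $v\in\mathbb R^q$ and $F\subseteq\mathbb R^p$ is a subspace of dimension at most $\delta p$. For independent copies $v^1,\dots,v^r$ of $v$, put*
$$\rho_i=\operatorname{dist}\big(v^i,\operatorname{span}(v^1,\dots,v^{i-1})\big).$$
*If every $\log\rho_i$ is integrable, then*
$$\mathbb E\log\operatorname{dist}(Gv,F)\ge\frac1r\sum_{i=1}^r\mathbb E\log\rho_i+\frac12\log(1-2\delta)-\frac\Delta{\delta^2pq}.$$

**Proof.** Let $g\sim N(0,I_p/p)$. For a fixed vector $w$ and a fixed subspace $F$ of dimension at most $\delta p$,
$$\mathbb E\operatorname{dist}(w+g,F)^{-\delta p}\le(1-2\delta)^{-\delta p/2}.\tag{5}$$
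Indeed, $p\operatorname{dist}(w+g,F)^2$ is noncentral chi-square with $f\ge(1-\delta)p$ degrees of freedom, so it stochastically dominates $\chi_f^2$. With $l=\delta p/2$,
$$\mathbb E(\chi_f^2)^{-l}=\prod_{i=1}^l(f-2i)^{-1}\le\big((1-2\delta)p\big)^{-l},$$
which proves (5).

Take independent copies $(v^i,F^i)$, independent of $G$, and condition on them. Gram–Schmidt gives $v^i=w_i+\rho_ie_i$, with the $e_i$ orthonormal and $w_i\in\operatorname{span}(e_1,\dots,e_{i-1})$. Define
$$\Psi(G)=-\delta p\sum_{i=1}^r\log\frac{\operatorname{dist}(Gv^i,F^i)}{\rho_i}.$$

Under the Gaussian law, the vectors $Ge_i$ are independent $N(0,I_p/p)$, and $Gw_i$ is determined by the earlier ones. Applying (5) successively gives
$$\mathbb E_{\rm Gauss}\,e^\Psi\le(1-2\delta)^{-r\delta p/2}.$$
Under the actual law of $G$, the Donsker–Varadhan inequality gives $\mathbb E\Psi\le\Delta+\log\mathbb E_{\rm Gauss}\,e^\Psi$. Average over the copies and divide by $r\delta p=\delta^2pq$. Each $(G,v^i,F^i)$ has the law of $(G,v,F)$, so the claim follows. ∎

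**Proof of Theorem 2.** By adding an empty exchange if necessary, assume $t=2K-1$. We construct a random instance on which every deterministic protocol satisfies (3), together with the eigenvalue condition, with probability at least $3/4$. Averaging over the protocol's randomness then proves the theorem.

Set
$$\delta=\frac1{100K},\quad n=200K\Big\lfloor\frac m{600K^2}\Big\rfloor,\quad D=n\Big\lceil\frac{10^6K^2B}{n^2}\Big\rceil,\quad\eta=\sqrt{\frac nD}.$$
Then $\delta n$ and $\delta D$ are even integers. Also $m/(6K)\le n\le m/(3K)$ and $10^6K^2B\le nD\le2\cdot10^6K^2B$. The hypotheses now give
$$\delta^2nD\ge100B,\qquad\eta\le\frac1{1000K},\qquad\frac{\eta^2}9\ge\frac{c\,m^2}{K^4B},\qquad3KD\le d.\tag{6}$$

*Step 1: the instance.* Use coordinate blocks $x_0\in\mathbb R^n$ and $y_i\in\mathbb R^n$, $x_i\in\mathbb R^D$ for $1\le i\le K$. They fit in $\mathbb R^d$ by (6), and the remaining coordinates are unconstrained. Let $\xi$ equal a fixed unit vector $e$ in block $x_0$ and zero elsewhere.

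Let $X_1$ be a Haar orthogonal $n\times n$ matrix. Let $X_2,\dots,X_K$ and $Y_1,\dots,Y_K$ be $D\times n$ matrices with independent $N(0,1/D)$ entries. All these matrices are independent. The constraints of stage $i$ are
$$\text{Alice: }\ y_i=X_i^\top x_{i-1},\qquad\qquad\text{Bob: }\ y_i=Y_i^\top x_i.\tag{7}$$
Each group holds $Kn\le m/3$ scalar constraints, which we distribute so that no agent has more than $n_o$. We give Alice all the $X_i$ and Bob all the $Y_i$.

Let $\mathcal G_i$ be the event that the following Gram matrices are within $5\eta$ of the identity: those of $Y_j$ for $j\le i$, and those of $[Y_{j-1},X_j]$ for $2\le j\le i$. It depends only on the first $i$ stages. By (G1) with $x=\sqrt n$,
$$\Pr(\mathcal G_K^c)\le4Ke^{-n/2}<0.01.$$

Let $\mathsf L$ be the matrix of all constraints (7). The $y$-columns contribute to $\mathsf L\mathsf L^\top$ a matrix with spectrum in $[0,2]$. On $\mathcal G_K$, the $x$-columns contribute a matrix within $5\eta$ of $I$. So $\mathsf L\mathsf L^\top$ has spectrum in $[1-5\eta,3+5\eta]$.

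The rows of either group have Gram matrix within $5\eta$ of $2I$, and hence so do the rows of each agent. Consequently
$$\frac{\mathsf L^\top\mathsf L}{2+5\eta}\preceq H\preceq\frac{\mathsf L^\top\mathsf L}{2-5\eta}.$$
This proves the eigenvalue condition on $\mathcal G_K$.

*Step 2: the last block of $P\xi$.* Fix the matrices. The vector $P\xi$ is the mean of $N(\xi,I)$ conditioned on (7). We impose these conditions stage by stage. Let $\mu_i$ and $\Sigma_i$ be the mean and covariance of $x_i$ after $i$ stages, so that $\mu_0=e$ and $\Sigma_0=I$. Then $\mu_K$ is the $x_K$-block of $P\xi$.

Put $C_i=X_i^\top\Sigma_{i-1}X_i$. After Alice's constraint of stage $i$, the block $y_i$ has mean $(I+C_i)^{-1}X_i^\top\mu_{i-1}$ and covariance $C_i'=(I+C_i)^{-1}C_i$. Bob's constraint then gives
$$\mu_i=Y_iM_i^{-1}X_i^\top\mu_{i-1},\qquad M_i=(I+C_i)Y_i^\top Y_i+C_i,$$
$$\Sigma_i=I-Y_i(Y_i^\top Y_i+C_i')^{-1}Y_i^\top.$$

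We have $C_1=I$. For $i\ge2$, on $\mathcal G_i$,
$$\|C_i-I\|\le\|X_i^\top X_i-I\|+\frac{\|X_i^\top Y_{i-1}\|^2}{1-5\eta}\le6\eta.$$
Hence, on $\mathcal G_i$, we have $\|M_i-3I\|\le23\eta$, and $3M_i^{-1}=I+E_i$ with $\|E_i\|\le10\eta$.

*Step 3: comparison with a matrix product.* Define
$$G_1=X_1^\top,\qquad G_{2i}=Y_i,\qquad G_{2i-1}=\eta^{-1}X_i^\top\quad(i\ge2).$$
Let $p_j=n$ for odd $j$ and $p_j=D$ for even $j\ge2$. For $j\ge2$, the matrix $G_j$ is $p_j\times p_{j-1}$ with independent $N(0,1/p_j)$ entries. Alice owns the odd-numbered matrices and Bob the even-numbered ones.

Put $v_0=e$ and $v_j=G_jv_{j-1}$. Each $G_j$ preserves the mean square norm of an independent vector, so $\mathbb E\|v_j\|^2=1$. Also put $u_0=e$ and $u_i=3^i\eta^{1-i}\mu_i$ for $i\ge1$. Step 2 gives $u_i=G_{2i}(I+E_i)G_{2i-1}u_{i-1}$, and therefore
$$u_i-v_{2i}=G_{2i}G_{2i-1}(u_{i-1}-v_{2i-2})+G_{2i}E_iG_{2i-1}u_{i-1}.$$

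Let $\omega_i$ be the $L^2$ norm of $(u_i-v_{2i})\mathbf 1_{\mathcal G_i}$, with $\omega_0=0$. The matrices of stage $i$ are independent of the earlier stages, and $\mathcal G_i\subseteq\mathcal G_{i-1}$. So the first term contributes at most $\omega_{i-1}$. On $\mathcal G_i$ we have $\|G_{2i}E_i\|\le11\eta$, so the second contributes at most $11\eta(1+\omega_{i-1})$.

It follows that $\omega_K\le(1+11\eta)^K-1<0.012$. By Markov's inequality,
$$\Pr\big(\mathcal G_K\cap\{\|u_K-v_{2K}\|>1/4\}\big)<0.01.\tag{8}$$

*Step 4: Alice cannot predict $v_{2K}$.* Let $\Pi_j$ be the transcript of the first $j$ exchanges, and define the conditional mutual informations
$$\Delta_j=I(G_j;\Pi_t\mid G_1,\dots,G_{j-1}).$$
By the chain rule, $\sum_j\Delta_j\le B\log2$.

Let $\mathcal F_j$ be the $\sigma$-field generated by $\Pi_{j-1}$, by $G_1,\dots,G_{j-1}$, and by the whole input of the group that does not own $G_j$. We claim that every $\mathcal F_j$-measurable subspace $F$ of dimension at most $\delta p_j$ satisfies
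$$\mathbb E\log\operatorname{dist}(v_j,F)\ge h_j:=\frac j2\log(1-2\delta)-\frac{\Delta_1+\dots+\Delta_j}{\delta^2nD}.\tag{9}$$

For $j=1$, the vector $v_1$ is independent of $\mathcal F_1$. It has the law of $g/\|g\|$ with $g\sim N(0,I_n/n)$. Jensen's inequality and (5) give $\mathbb E\log\operatorname{dist}(g,F)\ge\frac12\log(1-2\delta)$, while $\mathbb E\log\|g\|\le0$. This proves (9) for $j=1$.

For $j\ge2$, let $\mathcal H$ be generated by $\Pi_{j-2}$, by $G_1,\dots,G_{j-2}$, and by the message that the owner of $G_j$ sends in exchange $j-1$. It has four properties.

1. $\mathcal H\subseteq\mathcal F_{j-1}$. Indeed, $\mathcal F_{j-1}$ contains $\Pi_{j-2}$ and the input of the owner of $G_j$, which determine that message.
2. $\mathcal F_j$ is generated by $\mathcal H$ and the other group's input. That input supplies $G_{j-1}$ and the remaining message of exchange $j-1$.
3. The two inputs are independent given $\mathcal H$. Fixing individual matrices preserves independence, and the input pairs that produce a given partial transcript form a product set.
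4. The relative entropy of the law of $G_j$ given $\mathcal H$, with respect to its prior, has mean $I(G_j;\mathcal H)\le I(G_j;\Pi_t,G_1,\dots,G_{j-1})=\Delta_j$.

By properties 2 and 3, the pair $(v_{j-1},F)$ is independent of $G_j$ given $\mathcal H$. We apply Lemma 1 conditionally on $\mathcal H$, with $pq=nD$.

The conditional copies $v^1,\dots,v^{i-1}$ can be generated from $\mathcal H$ and independent auxiliary randomness. For each value of that randomness, their span is $\mathcal F_{j-1}$-measurable by property 1, and its dimension is at most $\delta p_{j-1}$. Using $v_{j-1}$ itself as the $i$-th copy, the induction hypothesis gives $\mathbb E\log\rho_i\ge h_{j-1}$. Since $\mathbb E\rho_i^2\le1$, this also shows that $\log\rho_i$ is integrable. Averaging the conclusion of Lemma 1 and using property 4 proves (9).

*Step 5: conclusion.* Let $\hat x$ be the $x_K$-block of Alice's output. Bob owns $G_{2K}$ and $t=2K-1$, so $\hat x$ is $\mathcal F_{2K}$-measurable. Put $\zeta=\operatorname{dist}(v_{2K},\operatorname{span}\hat x)$. By (6) and (9),
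$$\mathbb E\log\zeta\ge K\log(1-2\delta)-\frac{\log2}{100}>-0.03,\qquad\mathbb E\zeta^2\le1.$$

The function $\psi(z)=(z^2-1)/2-\log z$ is nonnegative and exceeds $0.3$ on $(0,1/2]$. Since $\mathbb E\psi(\zeta)<0.03$, we get $\Pr(\zeta\le1/2)<0.1$.

Combine this with (8) and the bound on $\Pr(\mathcal G_K^c)$. With probability greater than $3/4$, the event $\mathcal G_K$ holds and $\operatorname{dist}(u_K,\operatorname{span}\hat x)\ge1/4$. As $\mu_K=3^{-K}\eta^ku_K$,
$$\|\hat\beta-P\xi\|\ge\|\hat x-\mu_K\|\ge\frac{3^{-K}\eta^k}4=\frac1{12}\Big(\frac\eta3\Big)^k.$$
By (6), this implies (3). ∎

**Proof of Corollary 1.** For the upper bounds we use (2) and Proposition 1, with $\gamma=1/4$ and rounding error $\varepsilon/2$. For the lower bounds we use Theorem 2 with $B=2tdb$. Its instances satisfy $\lambda\ge2/5\ge\varepsilon/d$.

(a) Let $k_0=\lceil2\sigma/\alpha\rceil$, so that $k_0-1<2\sigma/\alpha<k_0$. After $2k_0$ sums, the bound (2) is $O(m^{-\alpha k_0/2})=o(m^{-\sigma})$.

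For $t=2k_0-1$ we have $B=O(d\log m)$, so Theorem 2 applies for large $m$. It gives error
$$\Omega\big((m^\alpha\log m)^{-(k_0-1)/2}\big),$$
which exceeds $m^{-\sigma}$ for large $m$. Shorter protocols can be padded to this length.

(b) Put $R=d/m^2\ge146$. We have $b=O(L)$ and $\log(RL)\le2L$. Since $k!\ge(k/e)^k$, the bound (2) is at most $(101/(Rk))^{k/2}$.

Take $k=\lceil C_1L/\log(RL)\rceil$ with $C_1\ge2$. Either $R\ge\sqrt L$ or $k\ge\sqrt L$. In both cases $\log(Rk/101)$ is at least an absolute constant times $\log(RL)$. A sufficiently large $C_1$ therefore makes (2) at most $\varepsilon/2$.

For the lower bound it suffices to consider $1\le t\le L$. Then $K^4B=O(L^6d)$, so Theorem 2 applies if $c_1$ is small enough. It gives
$$e^{-L}\ge\tfrac1{12}(C_2RL^6)^{-t/4}$$
for an absolute constant $C_2\ge1$. Hence $t=\Omega(L/\log(RL))$. ∎

## 5. Numerical Studies

We report no simulations, and only evaluate the bounds at the size of the MNIST model in [1]. There $d=834\cdot835\cdot100$ and $n_o=10$. Take $a=20$ agents with linearly independent constraints, so that $m=200$, and a target error of $10^{-6}$.

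| Method | Exact sums of length at most $d$ |
|---|---|
| Averaged projections (1), best case $\lambda=1$ | $270$ |
| Averaged projections (1), $\lambda=10^{-3}$ | more than $270{,}000$ |
| Summing all of $A$ | $200$ |
| Algorithm 1, any $\lambda$, by (2) | $12$ |

The saving is in communication. Forming a dense sketch costs each agent $O(n_ods)$ operations per iteration, which is much more than a local projection. The constants in Theorem 2 are not optimized, and that theorem does not apply at this problem size.

## 6. Conclusion and Future Work

For $d\ge146m^2$, the projection needed in gossip learning can be computed at a superlinear rate that is independent of the data. Each pair of sums gains a factor of about $m/\sqrt d$, and in the range of Theorem 2 no protocol improves this exponent.

Two questions remain. The upper and lower bounds differ by a factor polynomial in $t$ and $b$ per iteration, and closing this gap could widen the range of Corollary 1(b). The lower bound also ranges over arbitrary subspaces, so faster protocols may exist for the tangent spaces of a particular architecture.
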